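# Batched Learning in Generalized Linear Contextual Bandits with a Given Feature Map

Claude

*Autonomous unpublished manuscript*

## Abstract

With adversarial contexts, a generalized linear contextual bandit needs about $\sqrt T$ predetermined batches to reach regret $\tilde O(\sqrt T)$. This is a worst case over feature maps, although the feature map is known to the learner. We ask how many batches a *given* feature map needs. For every feature map and every grid of batches, we determine the minimax regret up to factors that depend only logarithmically on the horizon. The answer is a geometric quantity that measures how well exploration in one context prepares the learner for another. For finitely many contexts and actions, exactly three nontrivial rates occur, and they call for about $\log\log T$, $T^{1/4}$ and $T^{1/2}$ batches. With finitely many contexts and general decision sets, the possible exponents of $T$ in the number of batches form the set $[0,1/4]\cup\{1/2\}$. With infinitely many contexts they fill $[0,1/2]$. Given at least $2\log_2\log_2T$ batches, one grid is near-optimal for all feature maps.

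## 1 Introduction

Contextual bandits model the choice of a treatment, price or recommendation for each of $T$ arriving individuals. In clinical trials and marketing campaigns, outcomes come back in a few batches, whose sizes are fixed before the individuals in them are seen. The designer has to decide how many batches to pay for.

The literature gives two very different answers. If contexts are absent or i.i.d., then $O(\log\log T)$ batches suffice for regret $\tilde O(\sqrt T)$. This is known for multi-armed bandits (Perchet et al., 2016; Gao et al., 2019), linear models (Ruan et al., 2021; Zhang et al., 2021; Hanna et al., 2023) and generalized linear models (Sawarni et al., 2024; Yu and Oh, 2026). If contexts are arbitrary, about $\sqrt T$ batches are necessary and sufficient in fixed dimension. Han et al. (2020) proved this for linear models with finitely many actions. Ren et al. (2022) treated generalized linear contextual bandits (GLCB) with general decision sets, obtaining regret $\tilde O(d\sqrt T+dT/M)$ with $M$ equal batches. (A learner who may cut a batch short after seeing its contexts needs only $O(d\log T)$ updates, by Abbasi-Yadkori et al. (2011). That is a different model.)

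The second answer is a worst case over feature maps. In the instances that prove it, a later decision depends on a direction of the parameter that no earlier action could have measured. But the designer knows the feature map, even when the order of arrivals is unknown, and it may have no such direction. This raises our question: **for a given feature map and arbitrary contexts, what is the optimal regret with $M$ batches?** In particular, does any problem lie between $\log\log T$ and $\sqrt T$ batches?

Two lines of work are closest to ours. Xu et al. (2024) study a tabular bandit followed by a second task, played with a frozen policy after the reward map or policy class has changed. They show that extra exploration is needed in the first task, at a cost of order $T'^{2/3}$ for a second task of length $T'$. The same mechanism produces our exponent $2/3$. Their bounds are worst-case, and they ask for an instance-dependent measure of the trade-off. Separately, finite partial monitoring games are classified by local and global observability (Bartók et al., 2014; Kirschner et al., 2020), and curvature is known to help when information is costly (Bubeck et al., 2018; Kirschner et al., 2020). Our conditions are modeled on those of Kirschner et al. Here, however, every context is an ordinary bandit, and the conditions concern pairs of contexts. Finally, Qiao and Wu (2026) study arbitrary batch schedules in problems without contexts.

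### 1.1 Our Contributions

First, we define a *transfer modulus* of the feature map, and from it a number $\rho(\mathcal T)$ for each grid $\mathcal T$. The minimax regret on that grid is $\tilde\Theta(\sqrt T+\rho(\mathcal T))$ (Theorems 3.1 and 4.1). The lower bound uses two parameters, two contexts and one change of context. The upper bound shows that no adversary does substantially better.

Second, we classify feature maps. Finite ones have regret
$$T^{1/(2-2^{1-M})},\qquad \sqrt T+(T/M)^{2/3},\qquad\text{or}\qquad \sqrt T+T/M,$$
according to two linear-algebraic conditions (Theorem 4.3). The first and third rates correspond to the two terms in the lower bound of Ren et al. (2022). The middle one occurs already with two arms and two contexts. For general decision sets we find all possible batch exponents (Theorem 4.4). For example, $T^{1/4}$ batches suffice whenever the decision sets span $\mathbb R^d$ uniformly, and $O(\log\log T)$ suffice for adversarially chosen ellipsoids with axes bounded below. The earlier guarantees require $\sqrt T$ batches in both cases.

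We do not optimize the dependence on $d$ or the running time.

## 2 Problem Formulation

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$, let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\|v\|_A^2=v^\top Av$. We assume $T\ge4$ and $M\le T$, and set $1/0=\infty$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$ and constants depending on the feature map and the link. These constants never depend on $T$, $M$ or the grid.

### 2.2 Generalized Linear Contextual Bandits

We use the model of Ren et al. (2022). A known feature map $\phi:\mathcal X\times\mathcal A\to\mathbb B$ gives each context $x$ a decision set $\Phi_x=\{\phi(x,a):a\in\mathcal A\}$, which we assume is compact. We identify actions with their features. Choosing $a_t\in\Phi_{x_t}$ yields
$$y_t=\mu(\langle a_t,\theta^\star\rangle)+\xi_t,$$
where $\theta^\star\in\mathbb B$ is unknown and the $\xi_t$ are independent, centered and 1-sub-Gaussian. The known function $\mu$ has all difference quotients on $[-1,1]$ in $[\kappa,L]$, where $0<\kappa\le1\le L$. This covers the linear and logistic models.

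For $\theta\in\mathbb R^d$, define
$$h_x(\theta)=\max_{a\in\Phi_x}\langle a,\theta\rangle,\qquad \Delta_x(a,\theta)=h_x(\theta)-\langle a,\theta\rangle,$$
and let $F_x(\theta)=\{a\in\Phi_x:\Delta_x(a,\theta)=0\}$ be the set of optimal actions. We assume $\delta:=\sup_x\operatorname{diam}\Phi_x>0$, since otherwise there is no regret.

### 2.3 Batched Learning

A grid $\mathcal T$ is a sequence $0=t_0<\dots<t_M=T$, with batch lengths $b_m=t_m-t_{m-1}$. An action in batch $m$ may depend on all contexts seen so far, the rewards up to time $t_{m-1}$, and a random seed. The context sequence is arbitrary and unknown in advance.

**Definition 2.1.** The regret is $R_T=\sum_{t=1}^T[\mu(h_{x_t}(\theta^\star))-\mu(\langle a_t,\theta^\star\rangle)]$. The minimax regret $\mathfrak R(\mathcal T)$ is the infimum over policies of the supremum of $\mathbf E R_T$ over $\theta^\star$, context sequences and noise laws. Its minimum over grids with at most $M$ batches is $\mathfrak R(T,M)$. The *batch exponent* of $\phi$ is
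$$\inf\{\alpha\in(0,1]:\ \mathfrak R(T,\lceil T^\alpha\rceil)\le T^{1/2+o(1)}\}.$$

The feature map is held fixed in this definition. Each term of $R_T$ lies between $\kappa$ and $L$ times $\Delta_{x_t}(a_t,\theta^\star)$.

### 2.4 The Transfer Modulus

The cost of acting in context $x$ without knowing whether the parameter is $\theta$ or $\theta'$ is
$$D_x(\theta,\theta')=\min_{a\in\Phi_x}\{\Delta_x(a,\theta)+\Delta_x(a,\theta')\}=h_x(\theta)+h_x(\theta')-h_x(\theta+\theta').$$
Averaging the objective over $a\in F_x(\theta)$ and $a'\in F_x(\theta')$ gives
$$D_x(\theta,\theta')\le\tfrac12\langle a-a',\theta-\theta'\rangle\le\|\theta-\theta'\|.\tag{2.1}$$

**Definition 2.2.** For $r>0$ and $t\ge0$, an ordered pair $(\theta,\theta')\in\mathbb B^2$ is *$(r,t)$-confusable at $x$* if
$$\langle a,\theta-\theta'\rangle^2\le\frac{\Delta_x(a,\theta)}r+\frac1t\qquad\text{for all }a\in\Phi_x.\tag{2.2}$$
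The *transfer modulus* $\omega(r,t)$ is the supremum of $D_{x'}(\theta,\theta')$ over all $x,x'\in\mathcal X$ and all pairs that are $(r,t)$-confusable at $x$.

Informally, $\omega(r,t)$ is the loss per round that can remain in a new context after spending $t$ rounds and regret $r$ in an old one. It is nonincreasing in both arguments, and $\omega(r,t)\le\omega(r,0)=\delta\le2$.

We will use the following scaling rule. Let $s\ge1$ and $\theta,\theta'\in s\mathbb B$. Dividing both parameters by $s$ shows that
$$\langle a,\theta-\theta'\rangle^2\le\frac{s\Delta_x(a,\theta)}r+\frac{s^2}t\ \ \forall a\in\Phi_x
\quad\Longrightarrow\quad \sup_{x'}D_{x'}(\theta,\theta')\le s\,\omega(r,t).\tag{2.3}$$
In particular,
$$\omega(r,t)\le\sqrt{T/t}\;\omega(r,T)\qquad(1\le t\le T).\tag{2.4}$$

**Definition 2.3.** A number $r>0$ is *admissible* for $\mathcal T$ if $b_m\,\omega(r,t_{m-1})\le r$ for all $m$. Let $\rho(\mathcal T)$ be the infimum of the admissible numbers, and let
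$$\bar\rho(T,M)=\inf\{r>0:(T/M)\,\omega(r,T)\le r\}.$$

Every $r>\rho(\mathcal T)$ is admissible. Considering the longest batch shows that $\rho(\mathcal T)\ge\bar\rho(T,M)$ for any grid with at most $M$ batches.

## 3 A Regret Lower Bound

**Theorem 3.1.** *For every feature map and every grid,*
$$\mathfrak R(\mathcal T)\ge\frac{\kappa}{8L}\max\{\rho(\mathcal T),\ \delta\sqrt T\}.$$

We use standard Gaussian noise. Suppose an action $a$ in context $x$ is a function of data whose law is $P$ under $\vartheta$ and $P'$ under $\vartheta'$. Integrating against $P\wedge P'$ and applying Pinsker's inequality gives
$$\mathbf E_P\Delta_x(a,\vartheta)+\mathbf E_{P'}\Delta_x(a,\vartheta')\ge D_x(\vartheta,\vartheta')\Big(1-\sqrt{D_{\rm KL}(P,P')/2}\Big).\tag{3.1}$$

**Proof of the first term.** Let $0<r<\rho(\mathcal T)$. There are a batch $m$, contexts $x,x'$, and a pair $(\theta,\theta')$ that is $(r,t_{m-1})$-confusable at $x$, such that $b_mD_{x'}(\theta,\theta')>r$. Present $x$ up to time $t_{m-1}$ and $x'$ afterwards. Use the parameters $\vartheta=\theta/L$ and $\vartheta'=\theta'/L$.

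If the expected regret under $\vartheta$ exceeds $\kappa r/L$, we are done. Otherwise $\sum_{t\le t_{m-1}}\mathbf E_\vartheta\Delta_x(a_t,\theta)\le r$. Let $P,P'$ be the laws of the seed and the first $t_{m-1}$ rewards. By the chain rule and (2.2),
$$D_{\rm KL}(P,P')\le\frac12\sum_{t\le t_{m-1}}\mathbf E_\vartheta\langle a_t,\theta-\theta'\rangle^2\le1.\tag{3.2}$$
All actions in batch $m$ are functions of these data. Since $1-1/\sqrt2>2/7$, inequality (3.1) shows that the two expected regrets sum to at least $2\kappa r/(7L)$. Let $r\uparrow\rho(\mathcal T)$.

**Proof of the second term.** Keep one context $x$ throughout, and take $\vartheta=-\vartheta'=u/(2L\sqrt T)$ for a unit vector $u$. The divergence of the entire experiment is at most $1/2$. By (3.1), the two expected regrets sum to at least $\kappa\sqrt T\,D_x(u,-u)/(4L)$. The supremum of $D_x(u,-u)$ over $x$ and $u$ is $\delta$. ∎

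The argument extends to *sequential grids*, where $t_m$ is chosen at time $t_{m-1}$ using everything observed by then. The proof is in Section S.2.

**Proposition 3.2.** *Every algorithm with a sequential grid of at most $M$ batches has worst-case expected regret at least $\frac{\kappa}{56L}\max\{\bar\rho(T,M),\delta\sqrt T\}$.*

## 4 Batched Inverse Gap Weighting for GLCB

The algorithm spends a prescribed amount of regret on exploration in every context, even when the best action there is already clear. This pays for decisions in contexts that have not yet appeared. Given an admissible $r$, put $\ell=\log(3LT)$ and
$$\beta=\frac{70d\ell}{\kappa^2},\quad\gamma=\sqrt{10d\beta},\quad J=d\log_2(1+T),\quad\Lambda=10\gamma Jr+\gamma\sqrt{JT}.$$
Let $\mathcal N\subset\mathbb B$ be a $1/(LT)$-net of $\mathbb B$ with $|\mathcal N|\le(3LT)^d$.

---

**Algorithm 1** Batched Inverse Gap Weighting (BIGW-GLCB)

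**Input:** a grid $\mathcal T$ and an admissible $r$.

**Initialization:** any $\hat\theta_0\in\mathcal N$.

For $m=1,\dots,M$, set $\eta_m=\Lambda/t_m$ and do the following.

1. In each round $t$ of batch $m$:
   - Set $w(a)=\big(1+\Delta_{x_t}(a,\hat\theta_{m-1})/\eta_m\big)^{-1}$ for $a\in\Phi_{x_t}$.
   - Let $\nu$ be a G-optimal design on $\Phi_{x_t}$ for the vectors $\sqrt{w(a)}\,a$ (Lemma S.1).
   - Let $p_t$ give mass $w(a)\nu(a)$ to each $a$, and the remaining mass to an action in $F_{x_t}(\hat\theta_{m-1})$. Play $a_t\sim p_t$.
2. At the end of the batch, set $\hat\theta_m\in\arg\min_{\theta\in\mathcal N}\sum_{t\le t_m}\big(y_t-\mu(\langle a_t,\theta\rangle)\big)^2$.

---

**Remark 4.1.** Inverse gap weighting goes back to Abe and Long (1999). Its combination with a reweighted design is due to Foster et al. (2021) and Zhu et al. (2022). Our analysis also uses determinant doubling (Abbasi-Yadkori et al., 2011) and an inductive comparison of true and estimated gaps, as Simchi-Levi and Xu (2022) do for i.i.d. contexts. The new elements are the choice of $\Lambda$ and the transfer of this comparison between arbitrary contexts.

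### 4.1 Main Upper Bound for Expected Regret

**Theorem 4.1.** *For every feature map, grid, admissible $r$, context sequence and $\theta^\star\in\mathbb B$, BIGW-GLCB satisfies $\mathbf ER_T\le L\Lambda(5+4\log T)+4L$. Consequently, for a numerical constant $C$,*
$$\mathfrak R(\mathcal T)\le C\,\frac L\kappa\,\ell^{5/2}\Big(d^2\rho(\mathcal T)+d^{3/2}\sqrt T\Big).$$

Together with Theorem 3.1, this gives $\mathfrak R(\mathcal T)=\tilde\Theta(\sqrt T+\rho(\mathcal T))$. A near-optimal grid can be chosen without looking at $\phi$. Write $M_0=\max\{6,2\log_2\log_2T\}$.

**Corollary 4.2.** *Let $M\ge M_0$. The grid*
$$t_1=1,\qquad t_m=\min\Big\{T,\ t_{m-1}+\big\lceil6\sqrt{Tt_{m-1}}/M\big\rceil\Big\}$$
*reaches $T$ in at most $M$ batches, and has $\rho(\mathcal T)\le6\bar\rho(T,M)+2$ for every feature map. Hence $\mathfrak R(T,M)=\tilde\Theta(\sqrt T+\bar\rho(T,M))$, and sequential grids do not improve this rate.*

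By contrast, the uniform grid has $\rho(\mathcal T)\ge\delta\lfloor T/M\rfloor$ for every feature map, because of its first batch.

### 4.2 Classification of Feature Maps

Call $\phi$ *locally transferable* if
$$F_{x'}(\theta)-F_{x'}(\theta)\subset\operatorname{span}F_x(\theta)\qquad\text{for all }x,x'\in\mathcal X,\ \theta\in\mathbb R^d.$$
Call it *globally transferable* if this holds at $\theta=0$, that is, if $\Phi_{x'}-\Phi_{x'}\subset\operatorname{span}\Phi_x$ for all $x,x'$. The global condition says that any comparison can be measured in any context. The local condition says that a tie can be measured in any context using only optimal actions.

**Theorem 4.3.** *Let $\mathcal X$ and $\mathcal A$ be finite, and let $2\le M\le T$. Then:*

| | Feature map | $\mathfrak R(T,M)$ | Batches for regret $\tilde O(\sqrt T)$ |
|---|---|---|---|
| (i) | locally transferable | $\tilde\Theta\big(T^{1/(2-2^{1-M})}\big)$ | $\Theta(\log\log T)$ |
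| (ii) | globally but not locally transferable | $\tilde\Theta\big(\sqrt T+(T/M)^{2/3}\big)$ | $\tilde\Theta(T^{1/4})$ |
| (iii) | not globally transferable | $\tilde\Theta\big(\sqrt T+T/M\big)$ | $\tilde\Theta(T^{1/2})$ |

*Suppose also that the model has an intercept, meaning that some linear functional equals one on all features. Then $\phi$ is globally transferable if and only if the polytopes $\operatorname{conv}\Phi_x$ have affine hulls that are translates of one another. It is locally transferable if and only if they have the same normal fan.*

**Remark 4.2.** All three cases occur for the map $\phi(x,a)=(x_ja_j)_{j\in[d]}$ used in the lower bounds of Ren et al. (2022). Let $d\ge2$, and let $\mathcal X\subset(0,1]^d$ be finite and contain non-proportional vectors $x,x'$.

- With $\mathcal A=\{\pm1/\sqrt d\}^d$, the differences of optimal actions span the coordinates where $\theta_j=0$, in every context. This is case (i).
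- With $\mathcal A=\{e_1,\dots,e_d\}$, every decision set spans $\mathbb R^d$. For $\theta_j=1/x'_j$, all arms tie at $x'$ but some arm is suboptimal at $x$. This is case (ii). Informally, pulling that arm $n$ times at $x$ costs $n$ and leaves a loss $(T/M)/\sqrt n$ in the first batch at $x'$.
- Adding a context with a zero coordinate to the last example gives case (iii).

**Theorem 4.4.** *In parts (a)–(c), let $M\ge M_0$.*

*(a) Suppose there are $\lambda,K>0$ and $q\in[1,2]$ such that, for all $x\in\mathcal X$, unit vectors $\theta$ and $v\in\mathbb R^d$,*
$$\max_{a\in\Phi_x}|\langle a,v\rangle|\ge\lambda\|v\|,\qquad D_x(\theta+v,\theta-v)\le K\|v\|^q.$$
*Then $\mathfrak R(T,M)=\tilde O\big(\sqrt T+(T/M)^{2/(2+q)}\big)$. The second condition always holds with $q=1$. Both hold with $q=2$ for ellipsoids whose semi-axes are all at least $\lambda$.*

*(b) For each $q\in[1,2]$, this rate is tight for two contexts in the plane, whose decision sets are the unit disc and the $\ell_p$ ball of radius $1/\sqrt2$, where $1/p+1/q=1$.*

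*(c) For $k>0$, let $\mathcal X=[0,1]$ and $\Phi_x=\{\frac13(1,x),\frac13(1+x^k,x)\}$. Then $\mathfrak R(T,M)=\tilde\Theta\big(\sqrt T+T^{1-1/(2k+2)}/M\big)$.*

*(d) The set of batch exponents is $\{0,\frac14,\frac12\}$ for finite $\mathcal X$ and $\mathcal A$. It is $[0,\frac14]\cup\{\frac12\}$ for finite $\mathcal X$ and general $\mathcal A$, and $[0,\frac12]$ for general $\mathcal X$.*

## 5 Regret Analysis

We prove Theorem 4.1 from three lemmas, whose proofs are in Section S.3. Put
$$\Sigma_t=\mathbf E_{a\sim p_t}[aa^\top],\qquad G_m=I+\sum_{t\le t_m}\Sigma_t,\qquad e_m=\hat\theta_m-\theta^\star.$$
For $t$ in batch $m$, $a\in\Phi_{x_t}$ and $v\in\mathbb R^d$, the construction of $p_t$ gives
$$\mathbf E_{a'\sim p_t}\Delta_{x_t}(a',\hat\theta_{m-1})\le\eta_m,\qquad
\langle a,v\rangle^2\le d\Big(1+\frac{\Delta_{x_t}(a,\hat\theta_{m-1})}{\eta_m}\Big)\|v\|_{\Sigma_t}^2.\tag{5.1}$$
The first bound holds because $w\Delta\le\eta_m$. The second is Lemma S.1 together with $p_t\ge w\nu$.

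**Lemma 5.1.** *With probability at least $1-2/T$, we have $\|e_m\|_{G_m}^2\le\beta$ for all $0\le m\le M$.*

Let $g_x(\theta,\theta')$ be the least $g\ge0$ such that, for all $a\in\Phi_x$,
$$\Delta_x(a,\theta)\le2\Delta_x(a,\theta')+g\quad\text{and}\quad\Delta_x(a,\theta')\le2\Delta_x(a,\theta)+g.$$

**Lemma 5.2.** *If $|\langle a,\theta-\theta'\rangle|\le(\Delta_x(a,\theta)+\zeta)/2$ for all $a\in\Phi_x$, then $g_x(\theta,\theta')\le2\zeta$.*

The next lemma turns accuracy in a single context into control of the gaps in all contexts.

**Lemma 5.3.** *Let $\theta,\hat\theta\in\mathbb B$ and $0\le n\le T$. Suppose that for some $x$,*
$$\langle a,\hat\theta-\theta\rangle^2\le\gamma^2\Big(\frac{\Delta_x(a,\theta)}\Lambda+\frac1n\Big)\qquad\text{for all }a\in\Phi_x.$$
*Then $g_{x'}(\theta,\hat\theta)\le5\gamma\,\omega(r,n)$ for every $x'$.*

**Proof of Theorem 4.1.** Work on the event of Lemma 5.1. For $t$ in batch $m$, let
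$$g_t=g_{x_t}(\theta^\star,\hat\theta_{m-1}),\qquad z_t=(g_t-2\eta_m)_+.$$
We claim that
$$\sum_{t\le t_m}z_t\le\Lambda\qquad\text{for all }m.\tag{5.2}$$
Let $k_m=\det G_m/\det G_{m-1}$, so that $\sum_m\log_2k_m\le J$. Call batch $m$ *regular* if $k_m\le2$. At most $J$ batches are irregular.

*Regular batches.* By (5.1) and the AM–GM inequality,
$$|\langle a,e_{m-1}\rangle|\le\frac12\Big(\Delta_{x_t}(a,\hat\theta_{m-1})+\eta_m+\frac{d\|e_{m-1}\|_{\Sigma_t}^2}{\eta_m}\Big).$$
Lemma 5.2 and $\eta_m\ge\Lambda/T$ give $z_t\le2dT\|e_{m-1}\|_{\Sigma_t}^2/\Lambda$.

The eigenvalues of $G_{m-1}^{-1}G_m$ are at least one and have product $k_m$. Hence $G_m\preceq k_mG_{m-1}$, and for a regular batch,
$$\sum_{t=t_{m-1}+1}^{t_m}\|e_{m-1}\|_{\Sigma_t}^2\le(k_m-1)\beta\le\beta\log_2k_m.$$
All regular batches together therefore contribute at most $2d\beta JT/\Lambda\le\Lambda/5$ to the sum of the $z_t$.

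*Irregular batches.* We show that batch $m$ contributes at most $5\gamma r$, provided (5.2) holds for $m-1$. Put $n=t_{m-1}$. If $n\ge1$, then
$$\sum_{\tau\le n}\Big(\frac{z_\tau}\Lambda+\frac{\|e_{m-1}\|_{\Sigma_\tau}^2}\beta\Big)\le2.$$
So some round $\tau\le n$, in batch $j$ say, has both $z_\tau\le2\Lambda/n$ and $\|e_{m-1}\|_{\Sigma_\tau}^2\le2\beta/n$. Since $\eta_j\ge\Lambda/n$, we get $g_\tau\le4\eta_j$, and thus
$$\Delta_{x_\tau}(a,\hat\theta_{j-1})\le2\Delta_{x_\tau}(a,\theta^\star)+4\eta_j.$$
Applying (5.1) in round $\tau$ gives, for all $a\in\Phi_{x_\tau}$,
$$\langle a,e_{m-1}\rangle^2\le d\Big(5+\frac{2n\Delta_{x_\tau}(a,\theta^\star)}\Lambda\Big)\frac{2\beta}n\le\gamma^2\Big(\frac{\Delta_{x_\tau}(a,\theta^\star)}\Lambda+\frac1n\Big).$$
This is the hypothesis of Lemma 5.3, which holds trivially if $n=0$. The batch therefore contributes at most $5\gamma b_m\omega(r,n)\le5\gamma r$.

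As $5\gamma Jr+\Lambda/5\le\Lambda$, claim (5.2) follows by induction on $m$.

*Summing the regret.* By (5.1),
$$\mathbf E_{a\sim p_t}\Delta_{x_t}(a,\theta^\star)\le2\eta_m+g_t\le4\eta_m+z_t.$$
Also $\sum_mb_m/t_m\le\sum_t1/t\le1+\log T$. So these conditional means sum to at most $\Lambda(5+4\log T)$ on the event of Lemma 5.1. Off that event they sum to at most $2T$. Taking expectations and multiplying by $L$ proves the first assertion. Letting $r\downarrow\rho(\mathcal T)$ proves the second. ∎

## 6 Conclusion

The cost of batching under adversarial contexts is determined by how cheaply one context can measure the comparisons needed in another. For finite problems this leaves three possibilities, and $\sqrt T$ batches are necessary only when some comparison cannot be measured at all in some context. We leave open the best dependence on $d$ in Theorem 4.1 and the computational cost of evaluating the modulus.

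# Supplementary material

## S.1 Auxiliary results

**Lemma S.1** (Kiefer and Wolfowitz, 1960). *Every nonempty compact $Z\subset\mathbb R^d$ carries a finitely supported probability measure $\nu$ such that $\langle z,v\rangle^2\le d\,\mathbf E_{z'\sim\nu}\langle z',v\rangle^2$ for all $z\in Z$ and $v\in\mathbb R^d$.*

**Lemma S.2** (Hoffman, 1952). *For every matrix $A$ there is $H<\infty$ such that each $\theta$ lies within distance $H\max_i((A\theta)_i)_+$ of the cone $\{\vartheta:A\vartheta\le0\}$.*

## S.2 Proofs for the lower bound

### S.2.1 Proof of Proposition 3.2

The proof of the term $\delta\sqrt T$ did not use the grid. If $M>T/2$, then $\bar\rho\le2\delta\le\delta\sqrt T$ and we are done. Otherwise put $b=\lfloor T/(2M)\rfloor\ge T/(4M)$.

For $0<r<\bar\rho$, choose a pair $(\theta,\theta')$ that is $(r,T)$-confusable at some $x$ and has $(T/M)D_{x'}(\theta,\theta')>r$. Run the algorithm on the constant sequence $x$. Let $P,P'$ be the laws of the seed and all rewards under $\theta/L$ and $\theta'/L$. As in (3.2), either the expected regret exceeds $\kappa r/L$, or $Q=P\wedge P'$ has mass at least $2/7$.

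For $j\in[2M]$, let $E_j$ be the event that the block $\{(j-1)b+1,\dots,jb\}$ lies in one batch. Each grid point splits at most one block, so at least $M$ of these events occur. Thus $Q(E_j)\ge1/7$ for some $j$.

The event $E_j$ is determined by the seed and the history up to time $(j-1)b$. Change the context to $x'$ after that time. The law of this history is unchanged, and on $E_j$ all actions in block $j$ are functions of it and the seed. Integrating against $Q$, the two expected regrets sum to at least
$$\frac\kappa L\,b\,D_{x'}(\theta,\theta')\,Q(E_j)\ge\frac{\kappa r}{28L}.$$
Let $r\uparrow\bar\rho$. ∎

## S.3 Proofs for the upper bound

### S.3.1 Proof of Lemma 5.1

This is the standard least-squares argument for a finite class (cf. Agarwal et al., 2012). For $\theta\in\mathcal N$, let
$$f_t=\mu(\langle a_t,\theta\rangle)-\mu(\langle a_t,\theta^\star\rangle),\qquad Z_t(\theta)=f_t^2-2\xi_tf_t.$$
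Then $\hat\theta_m$ minimizes $\sum_{t\le t_m}Z_t(\theta)$. Given the past and $a_t$, sub-Gaussianity gives
$$\mathbf Ee^{-Z_t/4}\le e^{-f_t^2/8},\qquad\mathbf Ee^{Z_t/4}\le e^{3f_t^2/8}.$$

We have $f_t^2\ge\kappa^2\langle a_t,\theta-\theta^\star\rangle^2$, and the right side is at most $4$. Use $e^{-u}\le1-u/2$ on $[0,1]$ and average over $a_t\sim p_t$. This shows that
$$\exp\sum_{t\le n}\Big(\frac{\kappa^2}{16}\|\theta-\theta^\star\|_{\Sigma_t}^2-\frac14Z_t(\theta)\Big)$$
is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$ its exponent is at most $\log(|\mathcal N|T)$ for all $n$ and all $\theta\in\mathcal N$.

For the net point $\theta^\circ$ nearest to $\theta^\star$, we have $|f_t|\le1/T$. The second moment-generating bound and Ville's inequality give $\frac14\sum_{t\le n}Z_t(\theta^\circ)\le1+\log T$ for all $n\le T$, with probability at least $1-1/T$. On both events,
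$$\|e_m\|_{G_m}^2\le4+\frac{16}{\kappa^2}(d\ell+2\log T+1)\le\beta.\qquad∎$$

### S.3.2 Proof of Lemma 5.2

Every $a\in\Phi_x$ has $\langle a,\theta'\rangle\le h_x(\theta)-\Delta_x(a,\theta)/2+\zeta/2$. Every $a\in F_x(\theta)$ has $\langle a,\theta'\rangle\ge h_x(\theta)-\zeta/2$. Hence $|h_x(\theta')-h_x(\theta)|\le\zeta/2$, and
$$|\Delta_x(a,\theta')-\Delta_x(a,\theta)|\le\Delta_x(a,\theta)/2+\zeta.$$
Both required inequalities follow. ∎

### S.3.3 Proof of Lemma 5.3

Put $e=\hat\theta-\theta$. For $a\in\Phi_{x'}$, the definitions give the identities
$$\begin{aligned}
\Delta_{x'}(a,\theta)+\Delta_{x'}(a,\theta+2e)&=2\Delta_{x'}(a,\hat\theta)+D_{x'}(\theta,\theta+2e),\\
\Delta_{x'}(a,\hat\theta)+\Delta_{x'}(a,\hat\theta-2e)&=2\Delta_{x'}(a,\theta)+D_{x'}(\hat\theta,\hat\theta-2e).
\end{aligned}$$
Gaps are nonnegative, so it suffices to bound the two $D_{x'}$ terms by $5\gamma\,\omega(r,n)$. Their arguments lie in $3\mathbb B\subset5\gamma\mathbb B$. We verify the hypothesis of (2.3) with $s=5\gamma$. For $n=0$ there is nothing to check.

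For $n\ge1$, the AM–GM inequality and $\Lambda^2\ge\gamma^2n$ give, on $\Phi_x$,
$$|\langle a,e\rangle|\le\frac12\Big(\Delta_x(a,\theta)+\frac\Lambda n+\frac{\gamma^2}\Lambda\Big)\le\frac12\Big(\Delta_x(a,\theta)+\frac{2\Lambda}n\Big).$$
By Lemma 5.2, $\Delta_x(a,\theta)\le2\Delta_x(a,\hat\theta)+4\Lambda/n$. So for both $\vartheta=\theta$ and $\vartheta=\hat\theta$,
$$\langle a,2e\rangle^2\le\frac{8\gamma^2\Delta_x(a,\vartheta)}\Lambda+\frac{20\gamma^2}n\le\frac{5\gamma\Delta_x(a,\vartheta)}r+\frac{(5\gamma)^2}n,$$
where the last step uses $\Lambda\ge2\gamma r$. ∎

### S.3.4 Proof of Corollary 4.2

Ignore the cap at $T$ and put $u_m=t_mM^2/(36T)$. Then $u_1\ge1/T$ and $u_{m+1}\ge u_m+\sqrt{u_m}$. For $k=\lceil\log_2\log_2T\rceil$, it follows that $u_{k+1}\ge T^{-2^{-k}}\ge1/2$. From then on $\sqrt{u_m}$ grows by at least $1/3$ per step. Hence $\sqrt{u_M}\ge(M-k+1)/3\ge M/6$, which means $t_M\ge T$.

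Let $r>\bar\rho(T,M)$. By (2.4) and $\omega\le2$, every batch satisfies
$$b_m\,\omega(6r+2,t_{m-1})\le6(T/M)\,\omega(r,T)+2\le6r+2.$$
So $6r+2$ is admissible. Now apply Theorem 4.1 and Proposition 3.2. ∎

## S.4 Proofs for the classification

In this section, $c,C>0$ depend only on $\phi$ and may change from line to line. By Theorems 3.1 and 4.1, it suffices to estimate $\sqrt T+\min_{\mathcal T}\rho(\mathcal T)$ up to constants.

### S.4.1 Proof of Theorem 4.3

**Case (i), upper bound.** Let $(\theta,\theta')$ be $(r,t)$-confusable at $x$. Fix $x'$, $a\in F_{x'}(\theta)$ and $a'\in F_{x'}(\theta')$, and put
$$u=\langle a-a',\theta-\theta'\rangle=\Delta_{x'}(a',\theta)+\Delta_{x'}(a,\theta').$$
Under $\theta$, both $a$ and $a'$ have gap at most $u$. Apply Lemma S.2 to the cone of parameters for which both are optimal at $x'$. We obtain $\theta^\circ$ with $\|\theta^\circ-\theta\|\le Cu$ and $a,a'\in F_{x'}(\theta^\circ)$.

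By local transferability, $a-a'$ is a linear combination of elements of $F_x(\theta^\circ)$. Only finitely many cones and sets occur, so the Hoffman constants and the coefficients can be bounded uniformly. Each $z\in F_x(\theta^\circ)$ has $\Delta_x(z,\theta)\le2\|\theta^\circ-\theta\|\le Cu$. Hence (2.2) gives $u^2\le C(u/r+1/t)$. Solving for $u$ and using (2.1),
$$\omega(r,t)\le C\big(1/r+1/\sqrt t\big).$$

Put $S=T^{1/(2-2^{1-M})}\ge\sqrt T$ and $t_m=\lceil S^{2-2^{1-m}}\rceil$, dropping repetitions. This is the grid of Perchet et al. (2016). It has $t_1\le2S$ and $t_m\le2S\sqrt{t_{m-1}}$ for $m\ge2$, so a constant multiple of $S$ is admissible.

**Case (i), lower bound.** The pairs $\pm v/(2\sqrt t)$, for unit vectors $v$, show that $\omega(r,t)\ge\delta/(2\sqrt t)$ for $t\ge1$. Let $r$ be admissible for some grid and put $S'=\sqrt T+2r/\delta$. Then $t_1\le S'$ and $t_m\le S'\sqrt{t_{m-1}}$ for $m\ge2$. By induction $T\le(S')^{2-2^{1-M}}$, so $S'\ge S$.

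**Case (ii), upper bound.** Let $W$ be the span of all the sets $\Phi_{x'}-\Phi_{x'}$, and let $P_W$ be the orthogonal projection onto it. Each $\operatorname{span}\Phi_x$ contains $W$, and $\mathcal X$ is finite. Therefore $\|P_Wv\|\le C\max_{a\in\Phi_x}|\langle a,v\rangle|$ for all $x$ and $v$. By (2.1), $D_{x'}(\theta,\theta')\le\|P_W(\theta-\theta')\|$. Since gaps are at most $2$,
$$\omega(r,t)\le C\big(r^{-1/2}+t^{-1/2}\big).$$
Take $t_1=\lceil(T/M)^{2/3}\rceil$, and split the remaining rounds into at most $M-1$ batches of length at most $3T/M$. A constant multiple of $(T/M)^{2/3}$ is then admissible.

**Case (ii), lower bound.** Local transferability fails. So there are $x,x'$, a parameter $\theta$, actions $a,a'\in F_{x'}(\theta)$, and a unit vector $v\perp F_x(\theta)$ with $\langle a-a',v\rangle>0$. Rescale $\theta$ so that $\|\theta\|\le1/2$. Let $g\in(0,1]$ be a lower bound on the positive gaps at $x$ under $\theta$.

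For $r\ge1$, put $\varepsilon=g/(4\sqrt r)$ and $\theta_\pm=\theta\pm\varepsilon v$. Actions in $F_x(\theta)$ are orthogonal to $\theta_+-\theta_-$. Every other $z\in\Phi_x$ has $\Delta_x(z,\theta_+)\ge g-2\varepsilon\ge g/2$, while
$$\langle z,\theta_+-\theta_-\rangle^2\le4\varepsilon^2\le g/(2r).$$
So $(\theta_+,\theta_-)$ is $(r,T)$-confusable at $x$. Also $D_{x'}(\theta_+,\theta_-)\ge\varepsilon\langle a-a',v\rangle$. Thus $\omega(r,T)\ge c/\sqrt r$, and $\max\{\bar\rho,1\}\ge c(T/M)^{2/3}$.

**Case (iii).** There are $x,x'$ and a unit vector $v\perp\Phi_x$ such that $\langle\cdot,v\rangle$ is not constant on $\Phi_{x'}$. The pair $(v,-v)$ is confusable at $x$ for all $r$ and $t$. So $\omega\ge D_{x'}(v,-v)>0$, and $\bar\rho\ge cT/M$. Conversely, the uniform grid has $\rho\le2\lceil T/M\rceil$ for any feature map.

**Models with an intercept.** Let $V_x(\theta)=\operatorname{span}(F_x(\theta)-F_x(\theta))$. This is the intersection of $\operatorname{span}F_x(\theta)$ with the kernel of the intercept functional. Hence global transferability says that $V_x(0)$ does not depend on $x$. Local transferability says the same of $V_x(\theta)$ for every $\theta$.

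The normal fan determines $V_x(\theta)$, as the orthogonal complement of its smallest cone containing $\theta$. Conversely, the connected components of $\{\theta:V_x(\theta)=\{0\}\}$ are the interiors of the maximal cones, and these determine the fan. ∎

### S.4.2 Proof of Theorem 4.4

By Corollary 4.2, for parts (a)–(c) it suffices to estimate $\omega(r,T)$ for $r\ge\sqrt T$.

**(a)** Write a confusable pair as $(\vartheta+v,\vartheta-v)$, so that $\|\vartheta\|\le1$. By (2.2) and the first assumption,
$$4\lambda^2\|v\|^2\le\frac{2\|\vartheta\|}r+\frac{2\|v\|}r+\frac1T.$$
If the second or third term on the right is the largest, then $\|v\|\le C/\sqrt T$, and (2.1) gives $D_{x'}\le C/\sqrt T$. Otherwise $\vartheta\ne0$ and $\|v\|^2\le C\|\vartheta\|/r$. By homogeneity and the second assumption,
$$D_{x'}\le K\|v\|^q\|\vartheta\|^{1-q}\le C\|\vartheta\|^{1-q/2}r^{-q/2}\le Cr^{-q/2}.$$
Hence $\omega(r,T)\le C(r^{-q/2}+T^{-1/2})$, which gives the stated rate.

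The second assumption holds with $q=1$ by (2.1). For an ellipsoid $a_0+U\mathbb B\subset\mathbb B$, we have $h(\theta)=\langle a_0,\theta\rangle+\|U^\top\theta\|$, and the singular values of $U$ lie in $[\lambda,1]$. This gives the first assumption. The second follows with $q=2$ and $K=1/\lambda$ from
$$\|y+z\|+\|y-z\|\le2\|y\|+\|z\|^2/\|y\|.$$

**(b)** Both sets contain the disc of radius $1/\sqrt2$. For unit $\theta$, the unit disc has $D(\theta+v,\theta-v)\le\min\{2\|v\|,\|v\|^2\}\le2\|v\|^q$. The other set has support function $\|\cdot\|_q/\sqrt2$. The scalar inequality $|y+z|^q+|y-z|^q\le2(|y|^q+|z|^q)$ and $\|\theta\|_q\ge1$ give
$$\|\theta+v\|_q+\|\theta-v\|_q\le2(\|\theta\|_q^q+\|v\|_q^q)^{1/q}\le2\|\theta\|_q+2\|v\|_q^q.$$
So part (a) applies.

For the lower bound, let $\varepsilon=(32r)^{-1/2}$, $\theta=(\frac12,\varepsilon)$, $\theta'=(\frac12,-\varepsilon)$ and $u=\theta/\|\theta\|$. On the unit disc, $\Delta(a,\theta)\ge\|a-u\|^2/4$. Since $|u_2|\le2\varepsilon$, this gives $a_2^2\le8\Delta(a,\theta)+8\varepsilon^2$. Therefore
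$$\langle a,\theta-\theta'\rangle^2=4\varepsilon^2a_2^2\le\frac{\Delta(a,\theta)}r+\frac1{32r^2},$$
and the pair is $(r,T)$-confusable. In the other context,
$$D(\theta,\theta')=\frac{(1+(2\varepsilon)^q)^{1/q}-1}{\sqrt2}\ge cr^{-q/2}.$$
Thus $\max\{\bar\rho,\sqrt T\}\ge c(T/M)^{2/(2+q)}$.

**(c)** Put $x_0=T^{-1/(2k+2)}$. We show that $x_0/6\le\omega(r,T)\le7x_0$, which gives the rate. For the lower bound, the pair $\pm\frac12(x_0,-1)$ is $(r,T)$-confusable at $x_0$, and has $D_1=x_0/6$.

For the upper bound, let $(\theta,\theta')$ be confusable at $x$ and put $v=\theta-\theta'$. In every context the two actions differ only in the first coordinate. So $D_{x'}\le|v_1|/6$, and $D_{x'}=0$ unless $\theta_1\theta'_1<0$. We may therefore assume $|\theta_1|\le|v_1|$. The gaps at $x$ are then at most $y:=x^k|v_1|$.

With $\varepsilon=(y/r+1/T)^{1/2}$, condition (2.2) gives
$$|v_1+xv_2|\le3\varepsilon,\qquad|(1+x^k)v_1+xv_2|\le3\varepsilon.$$
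Subtracting yields $y\le6\varepsilon$. Hence $y\le42/\sqrt T$ and $\varepsilon\le7/\sqrt T$. If $x\le x_0$, then $|v_1|\le2x+3\varepsilon\le23x_0$. If $x>x_0$, then $|v_1|=y/x^k\le42x_0$. In both cases $D_{x'}\le7x_0$.

**(d)** The first assertion follows from Theorem 4.3 and Remark 4.2.

In Section S.4.1, neither case (iii) nor the upper bound in case (ii) used finiteness of $\mathcal A$. So for finite $\mathcal X$ the exponent is either $1/2$ or at most $1/4$. Part (b) realizes every exponent $(2-q)/4\in[0,1/4]$.

For general $\mathcal X$, the uniform grid shows that the exponent is at most $1/2$. Part (c) realizes every exponent $\frac12-\frac1{2k+2}\in(0,\frac12)$, and the endpoints occur by Theorem 4.3. ∎
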